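# A CRITERION FOR EFFICIENT ESTIMATION OF A SMOOTH DENSITY FUNCTIONAL ABOVE SMOOTHNESS d/6

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a positive density of known Hölder smoothness $s$ on the $d$-dimensional cube or torus. Let $\theta(f)$ be any functional, possibly nonlocal, whose influence function depends smoothly on $f$ as a map from $L^\infty$ to $L^2$. We attach to $\theta$ a number $\kappa_n$ which measures how well its Hessian can be approximated by Hilbert–Schmidt operators. For $s>d/6$ and nonconstant $\theta$, the minimax error over large Hölder balls has order $n^{-1/2}+\kappa_n$, up to a doubling of the radius. Estimates that are uniformly efficient in mean square then exist if and only if $\kappa_n=o(n^{-1/2})$. Both bounds are attained by a third order U-statistic whose kernel depends on a pilot histogram.

The condition is necessary for every $s>0$, and for each $s<d/6$ it fails to be sufficient. For each $s<d/12$ there is an efficiently estimable quartic functional for which no such U-statistic, even of order $n^{\varepsilon}$, attains the rate $n^{-1/2}$. The results are applied to efficacies of rank tests with smooth scores, including optimal transport ranks on the torus.

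*Key words and phrases:* Density functional; information bound; minimax rate; U-statistic; Grothendieck's inequality; efficacy of rank tests.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with density $f$. In one dimension, with distribution function $F$, the efficacy of a linear rank test is governed by

$$\theta(f)=\int\phi(x)\psi[F(x)]f^2(x)\,dx. \tag{1.1}$$

Ahmad and Lin (1976) sought an estimate of (1.1) with a normal error of order $n^{-1/2}$. This functional is neither quadratic nor local, since its integrand depends on $f$ away from $x$. We ask which property of a given functional of this general kind decides whether such an estimate exists, and what the best rate is when it does not.

Let $\Omega$ be $[0,1]^d$ or the torus $\mathbb T^d$. Fix $s>0$, and put $\sigma=s/d$ and $k_j=2^{jd}$. Let $\{e_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$ be an orthonormal basis of $L^2_0=\{g\in L^2:\int g=0\}$ formed from boundary corrected or periodized Daubechies wavelets of regularity exceeding $s$. Level $0$ spans the mean zero part of the coarsest space. We take that space fine enough that, for $j\ge1$, every dyadic cube of side $2^{-j}$ contains the support of a wavelet of level $j$.

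Write $\Pi_j$ for the projection on level $j$, and put $P_j=\sum_{i\le j}\Pi_i$ and $Q_j=I-P_j$. The following bounds are standard (Giné and Nickl (2016), Chapter 4):

$$|\Lambda_j|\le Ck_j,\quad \Big\|\sum_{\lambda\in\Lambda_j}|e_\lambda|\Big\|_\infty\le Ck_j^{1/2},\quad \max_{\lambda\in\Lambda_j}\|e_\lambda\|_1\le Ck_j^{-1/2},\quad \|P_jg\|_\infty\le C\|g\|_\infty. \tag{1.2}$$

The set

$$U=\Big\{\sum g_\lambda e_\lambda:\ |g_\lambda|\le\tau_\lambda\Big\},\qquad \tau_\lambda=k_j^{-\sigma-1/2}\quad(\lambda\in\Lambda_j),$$

is the unit ball, for an equivalent norm, of the space $\mathcal C$ of mean zero Hölder–Zygmund functions of order $s$. On $U$ we have $\|\Pi_jg\|_\infty+\|Q_jg\|_\infty\le Ck_j^{-\sigma}$. The models are

$$\mathcal F_L=\{f\in 1+LU:\ f\ge 1/L\},\qquad L\ge2 .$$

Call a functional $\theta$ on $\bigcup_L\mathcal F_L$ **smooth** if it is infinitely differentiable on finite dimensional affine sections and, for all $r\ge1$ and all $L$,

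$$|D^r\theta_f(g_1,\dots,g_r)|\le C_{r,L}\|g_1\|_\infty\cdots\|g_{r-1}\|_\infty\|g_r\|_2,\qquad f\in\mathcal F_L,\ g_i\in\mathcal C. \tag{1.3}$$

Define $a_f\in L_0^2$ and the symmetric operator $B_f:\mathcal C\to L_0^2$ by

$$D\theta_f(g)=\langle a_f,g\rangle,\qquad \tfrac12D^2\theta_f(g,h)=\langle B_fg,h\rangle .$$

The information bound is $v_f=\operatorname{Var}_f a_f(X_1)$. Put $\ell_n(f)=n^{-1}\sum_i\{a_f(X_i)-E_fa_f(X_1)\}$ and $\|T\|_f=(E_fT^2)^{1/2}$. With infima over all statistics $T$, let

$$R_n(L)=\inf_T\sup_{f\in\mathcal F_L}\|T-\theta(f)\|_f,\qquad S_n(L)=\inf_T\sup_{f\in\mathcal F_L}\|T-\theta(f)-\ell_n(f)\|_f .$$

We call $\theta$ **root-$n$ estimable** if $R_n(L)=O(n^{-1/2})$ for every $L$, and **efficiently estimable** if $S_n(L)=o(n^{-1/2})$ for every $L$. Constants $c,C$ may depend on $d,s,L,\theta$ and the basis. All remainder terms are uniform over $\mathcal F_L$.

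For a symmetric operator $B:\mathcal C\to L_0^2$ put

$$|B|_n=\sup_{g,h\in U}|\langle Bg,h\rangle|+n^{-1/2}\sup_{g\in U}\|Bg\|_2,$$

$$K_n(B)=\inf_H\big\{|B-H|_n+n^{-1}\|H\|_{HS}\big\},\qquad \kappa_n(L)=\sup_{f\in\mathcal F_L}K_n(B_f). \tag{1.4}$$

Here $H$ ranges over the symmetric Hilbert–Schmidt operators on $L_0^2$, so $K_n(B)$ is the value of a deterministic convex problem. Our main result, Theorem 3.4, states that for $s>d/6$ the numbers $\kappa_n(L)$ determine the minimax rate of every smooth functional, and decide whether it is efficiently estimable.

Bickel and Ritov (1988) found that, for $d=1$, $\int f^2$ is efficiently estimable when $s>1/4$ and has rate $n^{-4s/(4s+1)}$ when $s<1/4$. Ritov and Bickel (1990) showed that a finite information bound need not be attainable. Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996) treated local integral functionals. Robins, Li, Tchetgen and van der Vaart (2008) developed higher order U-statistics for further families. General smooth functionals were studied by Ibragimov, Nemirovskii and Khas'minskii (1986) and by Koltchinskii and Li (2023). Their thresholds are sharp for the worst functional in a class, rather than for a given one.

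A theory for each individual functional is available in the linear case (Donoho and Liu (1991)) and for diagonal quadratic forms in Gaussian noise (Donoho and Nussbaum (1990), Fan (1991)). Cai and Low (2005) showed that quadratic estimates can be suboptimal over other parameter sets. Juditsky and Nemirovski (2016) constructed estimates of general quadratic forms by convex programming, and compared them numerically with lower bounds. We know of no earlier published condition that is necessary and sufficient for general smooth functionals.

Section 2 constructs the estimate and bounds its error. Section 3 proves the converse and the criterion. Section 4 shows that $d/6$ cannot be lowered, and that below $d/12$ the method of U-statistics itself can fail. Section 5 returns to rank tests.

## 2. Rate of Convergence of the Estimate.

Suppose that one part of the sample is reduced to a histogram on a partition of $\Omega$ into at most $n$ congruent dyadic cubes. A **U-estimate of order $D$** is a statistic which, given this histogram, is a sum of square integrable functions each involving at most $D$ of the other observations. We construct one of order three, for large $n$.

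Form the histogram of the first $n_0=\lceil n/\log n\rceil$ observations on $k\asymp n^{1/(2\sigma+1)}$ cells. Fix a finite $n^{-1}$-net of $\mathcal F_L$ for the supremum norm. Let $\hat f$ be a member of the net whose cell averages are uniformly closest to the histogram, and put $g=f-\hat f\in2LU$ and $\rho=\|g\|_\infty$.

Let $l=\lfloor s\rfloor+1$. On a cubical block of $l^d$ cells, $g$ is within $Ck^{-\sigma}$ of a polynomial of degree less than $l$. Such a polynomial is determined by its $l^d$ cell averages, and so is bounded by a constant times the largest of them in absolute value. Thus $\rho$ is at most a constant times the sum of $k^{-\sigma}$ and the largest absolute cell average of $g$. Bernstein's inequality now gives

$$(E_f\rho^8)^{1/8}\le Cn^{-\sigma/(2\sigma+1)}\log n. \tag{2.1}$$

For the remaining $N=n-n_0$ observations put $z_i=\delta_{X_i}-\hat f$ and $\zeta_i=\delta_{X_i}-f$, so that $z_i=g+\zeta_i$. A Hilbert–Schmidt $r$-linear form $w$ on $L_0^2$ acts on these measures through its kernel in $L^2(\Omega^r)$. For distinct indices,

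$$E_f\,w(\zeta_{i_1},\dots,\zeta_{i_r})^2\le\|f\|_\infty^r\|w\|_{HS}^2, \tag{2.2}$$

and terms with different index sets are uncorrelated. Also, let $A$ be a linear map into a Hilbert space with $\|Ah\|\le M\|h\|_\infty$. Independent random signs $\epsilon_\lambda$ and (1.2) give

$$\|A\Pi_j\|_{HS}^2=E\Big\|A\sum_{\lambda\in\Lambda_j}\epsilon_\lambda e_\lambda\Big\|^2\le CM^2k_j. \tag{2.3}$$

For each value of $\hat f$ choose $H$ with $|B_{\hat f}-H|_n+n^{-1}\|H\|_{HS}\le\kappa_n(L)+n^{-1}$, and put

$$T_1=\frac1N\sum_i\langle a_{\hat f},z_i\rangle,\qquad T_2=\frac1{N(N-1)}\sum_{i\ne i'}\langle Hz_i,z_{i'}\rangle .$$

The cubic term is truncated by levels, an idea due to Kerkyacharian and Picard (1996). Let $\Gamma=D^3\theta_{\hat f}/6$, let $W_{ij}=3\Pi_j+6Q_j$ for $i<j$, and let $W_{jj}=\Pi_j+3Q_j$. Define

$$\Gamma_{ij}(h_1,h_2,h_3)=\Gamma(\Pi_ih_1,\Pi_jh_2,W_{ij}h_3).$$

Sorting the three levels shows that $\Gamma(g,g,g)=\sum_{i\le j}\Gamma_{ij}(g,g,g)$. Let $\bar z_1,\bar z_2,\bar z_3$ be the averages of the $z_i$ over three disjoint groups of size $\lfloor N/3\rfloor$. Let $T_3$ be the sum of $\Gamma_{ij}(\bar z_1,\bar z_2,\bar z_3)$ over the pairs

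$$i\le j,\qquad k_j\le n^{2/(4\sigma+1)},\qquad k_ik_j\le n^{3/(3\sigma+1)}. \tag{2.4}$$

The estimate is $\hat\theta=\theta(\hat f)+T_1+T_2+T_3$.

**THEOREM 2.1.** *Assume that $\theta$ is smooth. Then, for every $s>0$ and $L\ge2$,*

$$\sup_{f\in\mathcal F_L}\|\hat\theta-\theta(f)-\ell_n(f)\|_f\le C\kappa_n(L)+o(n^{-1/2})+Cn^{-4s/(2s+d)}(\log n)^4 .$$

*The last term may be omitted if $s>d/6$, or if $\theta$ is a polynomial of degree at most two.*

**PROOF.** By Taylor's formula, $\hat\theta-\theta(f)-\ell_n(f)=I_1+I_2+I_3+I_4$, where

$$I_1=T_1-\langle a_{\hat f},g\rangle-\ell_n(f),\quad I_2=T_2-\langle B_{\hat f}g,g\rangle,\quad I_3=T_3-\Gamma(g,g,g),\quad |I_4|\le C\rho^4 .$$

Let $\bar\zeta$ be the average of the $\zeta_i$. Then $I_1=\langle a_{\hat f}-a_f,\bar\zeta\rangle+\{\langle a_f,\bar\zeta\rangle-\ell_n(f)\}$. By (1.3), $\|a_{\hat f}-a_f\|_2\le C\rho$. The term in braces has mean square $v_f(N^{-1}-n^{-1})$. Hence $\|I_1\|_f=o(n^{-1/2})$.

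Next,

$$I_2=\langle(H-B_{\hat f})g,g\rangle+2\langle Hg,\bar\zeta\rangle+\frac1{N(N-1)}\sum_{i\ne i'}\langle H\zeta_i,\zeta_{i'}\rangle .$$

Since $\|Hg\|_2\le\|(H-B_{\hat f})g\|_2+C\rho$, (2.2) and the choice of $H$ give $\|I_2\|_f\le C\kappa_n(L)+o(n^{-1/2})$. If $\theta$ has degree at most two, then $I_3=I_4=0$ and the proof is complete.

To bound $I_3$, condition on $\hat f$. The supremum norm of $\Pi_ig$ is at most $C\min(\rho,k_i^{-\sigma})$. Those of $\Pi_jg$ and $W_{ij}g$ are at most $C\min(\rho,k_j^{-\sigma})$. For $i\le j$ it follows that

$$|\Gamma_{ij}(g,g,g)|\le C\min\{\rho k_j^{-2\sigma},\ (k_ik_j)^{-3\sigma/2}\}.$$

Use the first bound for pairs that violate the restriction on $k_j$ in (2.4), and the second for the other omitted pairs. The omitted pairs then contribute at most

$$C(\log n)^2\{\rho\,n^{-4\sigma/(4\sigma+1)}+n^{-9\sigma/(6\sigma+2)}\}. \tag{2.5}$$

For a retained pair, substituting $\bar z_r=g+\bar\zeta_r$ produces seven error terms. In each, some arguments of $\Gamma_{ij}$ equal $g$ and the others are free. Since $\Gamma$ is symmetric, we may give the $L^2$ norm in (1.3) to the last free argument, and apply (2.3) to each other free argument. The resulting Hilbert–Schmidt norms are at most $C\rho^2$, $C\rho k_j^{1/2}$ and $C(k_ik_j)^{1/2}$ for one, two and three free arguments. By (2.2), the conditional root mean square error for the pair is at most

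$$C\{\rho^2n^{-1/2}+\rho k_j^{1/2}n^{-1}+(k_ik_j)^{1/2}n^{-3/2}\}.$$

The sum over (2.4) is bounded by (2.5) plus $C\rho^2n^{-1/2}(\log n)^2$.

By (2.1), therefore, $\|I_3\|_f+\|I_4\|_f\le o(n^{-1/2})+Cn^{-\beta}(\log n)^4$, where

$$\beta=\min\Big\{\frac{4\sigma}{2\sigma+1},\ \frac{9\sigma}{6\sigma+2},\ \frac{\sigma}{2\sigma+1}+\frac{4\sigma}{4\sigma+1}\Big\}.$$

For $\sigma\le1/6$ the first entry is the smallest. For $\sigma>1/6$ all three exceed $1/2$. $\square$

The following lemma bounds $\kappa_n$ for all smooth functionals.

**LEMMA 2.2.** *If $\theta$ is smooth and $f\in\mathcal F_L$, then $\|B_f-Q_JB_fQ_J\|_{HS}\le Ck_J^{1/2}$. Consequently*

$$\kappa_n(L)\le Cn^{-4s/(4s+d)}+o(n^{-1/2}).$$

**PROOF.** By (2.3), $\|B_fP_J\|_{HS}\le Ck_J^{1/2}$. The first claim follows from the identity

$$B_f-Q_JB_fQ_J=B_fP_J+(B_fP_J)^*-P_JB_fP_J .$$

Also $|Q_JB_fQ_J|_n\le C(k_J^{-2\sigma}+n^{-1/2}k_J^{-\sigma})$. Take $k_J\asymp n^{2/(4\sigma+1)}$. $\square$

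## 3. Optimality and Asymptotic Normality of the Estimate.

We now show that any accurate estimate, whatever its form, forces $\kappa_n$ to be small. The method is to write $\theta$ as the mean of the estimate minus its bias. The mean has a Hilbert–Schmidt Hessian and the bias is uniformly small. Neither need be quadratic, and the main step converts this decomposition into one of $B_f$ at a cost that is independent of the dimension.

**THEOREM 3.1.** *Assume that $\theta$ is smooth. Then, for every $s>0$ and $L\ge2$,*

$$\kappa_n(L)\le CS_n(2L)+o(n^{-1/2}).$$

Two lemmas are needed. The first is a form of the inequalities of Bhattacharyya (1946). Below, $\nabla^r$ denotes the array of $r$th derivatives in any finite set of the directions $e_\lambda$.

**LEMMA 3.2.** *Let $T$ be a square integrable statistic and let $m(f)=E_fT$. For $f\in\mathcal F_L$ and $r\ge1$,*

$$\|\nabla^rm(f)\|_{HS}\le\{r!(Ln)^r\}^{1/2}\|T\|_f .$$

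**PROOF.** For a symmetric array $w$, let

$$W=\sum w_{\lambda_1\dots\lambda_r}(e_{\lambda_1}/f)\otimes\dots\otimes(e_{\lambda_r}/f).$$

Differentiation of the likelihood gives $\langle\nabla^rm(f),w\rangle=E_f[T\sum W(X_{i_1},\dots,X_{i_r})]$, where the sum is over distinct indices. The kernel $W$ is symmetric and completely degenerate under $f$. So the sum has second moment at most $r!\,n^rE_fW^2\le r!(Ln)^r\|w\|_{HS}^2$. Apply the Cauchy–Schwarz inequality. $\square$

The second lemma combines Gaussian interpolation with the tensor power device used in proofs of Grothendieck's inequality (Grothendieck (1953), Krivine (1979)).

**LEMMA 3.3.** *Let $V=\prod_\lambda[-\tau_\lambda,\tau_\lambda]$ be a finite dimensional box and let $B$ be a symmetric matrix. Suppose that $x^TBx=m(x)-b(x)$ on $V$, where $m$ and $b$ are infinitely differentiable near $V$ and satisfy, on $V$,*

$$|b|\le\delta,\qquad|\nabla b|\le n^{1/2}\delta,\qquad\|\nabla^2m\|_{HS}\le n\delta .$$

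*Then $K_n(B)\le60\,\delta$, where $K_n$ is defined with $V$ in place of $U$.*

**PROOF.** Let $\mathcal M$ be the set of matrices $M$ with $\|M\|_{HS}\le1/n$ which can be written

$$M_{\lambda\mu}=\tau_\lambda\tau_\mu\langle p_\lambda,q_\mu\rangle+\tau_\lambda\langle u_\lambda,v_\mu\rangle+\tau_\mu\langle v'_\lambda,u'_\mu\rangle. \tag{3.1}$$

Here the vectors lie in a Euclidean space of any dimension, the vectors $p_\lambda,q_\mu,u_\lambda,u'_\mu$ have length at most one, and $\sum|v_\mu|^2$ and $\sum|v'_\lambda|^2$ are at most $1/n$. Put $\omega=\sup_{M\in\mathcal M}\langle B,M\rangle$, which is finite.

We first show that $K_n(B)\le\omega$. On all square matrices consider the norm

$$\mathcal N(A)=\sup_{x,y\in V}|x^TAy|+n^{-1/2}\sup_{x\in V}|A^Tx|+n^{-1/2}\sup_{x\in V}|Ax| .$$

Symmetrizing $H$ increases neither $\mathcal N(B-H)$ nor $\|H\|_{HS}$. By finite dimensional duality,

$$K_n(B)\le\inf_H\{\mathcal N(B-H)+n^{-1}\|H\|_{HS}\}=\max\{\langle B,M\rangle:\ \mathcal N^*(M)\le1,\ \|M\|_{HS}\le1/n\}.$$

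The unit ball of the dual norm $\mathcal N^*$ is

$$\operatorname{conv}\{xy^T\}+\operatorname{conv}\{xh^T\}+\operatorname{conv}\{hx^T\},\qquad x,y\in V,\ |h|\le n^{-1/2}.$$

Its members have the form (3.1). For example, $\sum_i\pi_ix^i(y^i)^T$ corresponds to $p_\lambda=(\pi_i^{1/2}x^i_\lambda/\tau_\lambda)_i$ and $q_\mu=(\pi_i^{1/2}y^i_\mu/\tau_\mu)_i$. Thus $K_n(B)\le\omega$.

Now fix $M\in\mathcal M$ and put $G_{\lambda\mu}=\langle p_\lambda,q_\mu\rangle$. For every integer $l\ge0$,

$$\pm(M_{\lambda\mu}G_{\lambda\mu}^{\,l})_{\lambda,\mu}\in\mathcal M. \tag{3.2}$$

Indeed, tensor the vectors indexed by $\lambda$ in (3.1) with $\pm p_\lambda^{\otimes l}$, and those indexed by $\mu$ with $q_\mu^{\otimes l}$. The Hilbert–Schmidt bound persists because $|G_{\lambda\mu}|\le1$.

By adding mutually orthogonal components, we may assume that $p_\lambda,q_\mu,u_\lambda,u'_\mu$ have length exactly one. Let $\gamma,\gamma',\xi,\xi'$ be independent standard normal vectors. For $0\le t\le1$ set

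$$Y_\lambda=\langle p_\lambda,\gamma\rangle+\langle u_\lambda,\xi\rangle,\qquad Z_\mu=\langle q_\mu,\,t\gamma+(1-t^2)^{1/2}\gamma'\rangle+\langle u'_\mu,\xi'\rangle,$$

$$x_\lambda=\tfrac12\tau_\lambda(\sin Y_\lambda+\sin Z_\lambda),\qquad c_{\lambda\mu}=\cos Y_\lambda\cos Z_\mu .$$

Then $x\in V$. The marginal laws of $Y$ and $Z$ do not depend on $t$, all their coordinates have variance $2$, and $E_tY_\lambda Z_\mu=tG_{\lambda\mu}$.

Denote derivatives of $b$ and $m$ at $x$ by subscripts. The Gaussian interpolation formula gives

$$\frac d{dt}E_tb(x)=\sum_{\lambda,\mu} G_{\lambda\mu}E_t\frac{\partial^2b(x)}{\partial Y_\lambda\partial Z_\mu}=\frac14\sum_{\lambda,\mu}\tau_\lambda\tau_\mu G_{\lambda\mu}E_t[c_{\lambda\mu}b_{\lambda\mu}].$$

Since $|b|\le\delta$,

$$\Big|\int_0^1\sum_{\lambda,\mu}\tau_\lambda\tau_\mu G_{\lambda\mu}E_t[c_{\lambda\mu}b_{\lambda\mu}]\,dt\Big|\le8\delta. \tag{3.3}$$

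Integration by parts in $\xi$ gives

$$\Big|\sum_{\lambda,\mu}\tau_\lambda\langle u_\lambda,v_\mu\rangle E_t[c_{\lambda\mu}b_{\lambda\mu}]\Big|=2\Big|E_t\sum_\mu\langle v_\mu,\xi\rangle\, b_\mu\cos Z_\mu\Big|\le2\Big(\sum_\mu|v_\mu|^2\Big)^{1/2}n^{1/2}\delta\le2\delta. \tag{3.4}$$

Integration by parts in $\xi'$ gives the same bound for the third term of (3.1). Finally,

$$\Big|\sum_{\lambda,\mu} M_{\lambda\mu}c_{\lambda\mu}m_{\lambda\mu}\Big|\le\|M\|_{HS}\|\nabla^2m\|_{HS}\le\delta .$$

As $2B_{\lambda\mu}=m_{\lambda\mu}-b_{\lambda\mu}$, these four bounds yield

$$2\Big|\sum_{\lambda,\mu} B_{\lambda\mu}M_{\lambda\mu}\int_0^1E_tc_{\lambda\mu}\,dt\Big|\le13\delta .$$

Now $E_tc_{\lambda\mu}=e^{-2}\cosh(tG_{\lambda\mu})$, whose integral is $e^{-2}\sum_{l\ge0}G_{\lambda\mu}^{2l}/(2l+1)!$. Separate the term $l=0$ and bound the others by (3.2). This gives

$$\langle B,M\rangle\le\tfrac{13}2e^2\delta+(\sinh1-1)\,\omega .$$

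Taking the supremum over $M$, we obtain $\omega\le13e^2\delta/\{2(2-\sinh1)\}\le60\delta$. $\square$

**PROOF OF THEOREM 3.1.** Let $T$ satisfy $\|T-\theta(f)-\ell_n(f)\|_f\le\delta$ on $\mathcal F_{2L}$. Put $m(f)=E_fT$ and $b=m-\theta$. For fixed $f_0$, the statistic $T-\theta(f_0)-\ell_n(f_0)$ has mean $m(f)-\theta(f_0)-\langle a_{f_0},f-f_0\rangle$ under $f$. Applying Lemma 3.2 to it at $f=f_0$ shows that

$$|b|\le\delta,\qquad|\nabla b|\le Cn^{1/2}\delta,\qquad\|\nabla^2m\|_{HS}\le Cn\delta\qquad\text{on }\mathcal F_{2L}. \tag{3.5}$$

Choose $\eta>0$ with $\mathcal F_L+\eta U\subset\mathcal F_{2L}$, and an integer $p\ge3$ with $p\sigma>1$. Take distinct $t_1,\dots,t_p\in(0,\eta]$. Solve the Vandermonde system in which $\sum_i\alpha_it_i^r$ equals $1$ for $r=2$ and $0$ for the other $r\in\{0,\dots,p-1\}$. For $f\in\mathcal F_L$ and $g\in U$, Taylor's formula for $\theta$ and for $D\theta$ gives

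$$\sum_i\alpha_i\theta(f+t_ig)=\langle B_fg,g\rangle+q(g),\qquad|q(g)|\le C\|g\|_\infty^p,\quad|\nabla q(g)|\le C\|g\|_\infty^2 .$$

Therefore

$$\langle B_fg,g\rangle=\sum_i\alpha_im(f+t_ig)-\Big\{\sum_i\alpha_ib(f+t_ig)+q(g)\Big\}. \tag{3.6}$$

Take $k_J\asymp n^{1/2}$, let $J'>J$, and put $\tilde Q=P_{J'}-P_J$. On the box $V=\tilde QU$ we have $\|g\|_\infty\le Cn^{-\sigma/2}$. So (3.5), (3.6) and Lemma 3.3 give

$$K_n(\tilde QB_f\tilde Q)\le C\delta+o(n^{-1/2}),$$

uniformly in $J'$. By Lemma 2.2, $K_n(B_f-Q_JB_fQ_J)\le Cn^{-3/4}$. Also

$$|Q_JB_fQ_J-\tilde QB_f\tilde Q|_n\le C(k_{J'}^{-\sigma}+n^{-1/2}k_J^{-\sigma}).$$

Since $K_n$ is subadditive, letting $J'\to\infty$ gives $K_n(B_f)\le C\delta+o(n^{-1/2})$. $\square$

We can now state the criterion.

**THEOREM 3.4.** *Assume that $\theta$ is smooth, and that either $s>d/6$ or $\theta$ is a polynomial of degree at most two.*

*(i) If $\theta$ is not constant, then for every sufficiently large $L$ and all large $n$,*

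$$c\{n^{-1/2}+\kappa_n(L/2)\}\le R_n(L)\le C\{n^{-1/2}+\kappa_n(L)\},$$

*and $\hat\theta$ attains the upper bound.*

*(ii) $\theta$ is root-$n$ estimable if and only if $\kappa_n(L)=O(n^{-1/2})$ for every $L$.*

*(iii) $\theta$ is efficiently estimable if and only if $\kappa_n(L)=o(n^{-1/2})$ for every $L$. In that case, for $f\in\mathcal F_L$, $n^{1/2}\{\hat\theta-\theta(f)\}$ converges in law to $N(0,v_f)$, and $v_{\hat f}\to v_f$ in probability.*

*The conditions in (ii) and (iii) are necessary for every smooth $\theta$ and every $s>0$.*

**PROOF.** We have $|R_n(L)-S_n(L)|\le Cn^{-1/2}$. Hence Theorems 2.1 and 3.1 give both equivalences, the final assertion and the upper bound in (i).

If $\theta$ is not constant, then $D\theta_f(g)\ne0$ for some $f$ and $g$. The two-point bound for $f$ and $f+n^{-1/2}g$ gives $R_n(L)\ge cn^{-1/2}$ for large $L$. Theorem 3.1 then gives $\kappa_n(L/2)\le CR_n(L)$, which completes (i).

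Normality follows from the central limit theorem for $\ell_n(f)$. Consistency of $v_{\hat f}$ follows from (2.1) and $\|a_{\hat f}-a_f\|_2\le C\rho$. $\square$

## 4. Densities of Lower Smoothness.

The restriction $s>d/6$ came from the cubic and quartic terms of one particular estimate. The next theorem shows that no other estimate can lower it. Throughout this section $\eta\in(0,1]$ is fixed so that $1+\eta U\subset\mathcal F_2$.

**THEOREM 4.1.** *For every $s<d/6$ there is a smooth cubic functional which satisfies $\kappa_n(L)=o(n^{-1/2})$ for all $L$ and is not root-$n$ estimable.*

**PROOF.** Choose $\gamma$ with $\max(0,\frac14-2\sigma)<\gamma<\frac13-2\sigma$. In each $\Lambda_j$ select a family $\mathcal T_j$ of $\lfloor k_j/3\rfloor$ disjoint triples, and put

$$\theta(1+g)=\sum_jk_j^{1/2-\gamma}\sum_{(\lambda,\mu,\nu)\in\mathcal T_j}g_\lambda g_\mu g_\nu .$$

By (1.2), the trilinear form at level $j$ is bounded by $Ck_j^{-\gamma}\|g_1\|_\infty\|g_2\|_\infty\|g_3\|_2$. Hence $\theta$ is smooth.

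The operator $B_f$ is block diagonal. At level $j$ it has at most two nonzero entries in each row, each of size at most $Ck_j^{-\gamma-\sigma}$. Let $H$ consist of the blocks up to level $J$, where $k_J\asymp n^{2/(4\sigma+1)}$. Then

$$K_n(B_f)\le C\{k_J^{-\gamma-3\sigma}+n^{-1/2}k_J^{-\gamma-2\sigma}+n^{-1}k_J^{1/2-\gamma-\sigma}\}=o(n^{-1/2}),$$

because $\gamma>\frac14-2\sigma$.

Now let $T$ have root mean square error at most $\delta$ on $\mathcal F_2$. Take a level with $k=k_j\asymp n^{3/(6\sigma+2)}$, and put $\tau=k^{-\sigma-1/2}$ and $f_x=1+\eta\tau\sum x_\lambda e_\lambda$. For $0\le t\le\frac12$, let the triples $(x_\lambda,x_\mu,x_\nu)$ of $\mathcal T_j$ be independent with density $(1+tx_\lambda x_\mu x_\nu)/8$ on $[-1,1]^3$. Set the other coordinates to zero. Since $E_tx_\lambda x_\mu x_\nu=t/27$,

$$E_{1/2}\theta(f_x)-E_0\theta(f_x)\ge ck^{-\gamma-3\sigma}.$$

Put $m(x)=E_{f_x}T$. Apply the identity $\int_{-1}^1xh(x)\,dx=\frac12\int_{-1}^1(1-x^2)h'(x)\,dx$ in each variable of a triple. This gives

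$$\frac d{dt}E_tm=\sum_{\mathcal T_j}E_t\Big[\frac{(1-x_\lambda^2)(1-x_\mu^2)(1-x_\nu^2)}{8(1+tx_\lambda x_\mu x_\nu)}\ \frac{\partial^3m}{\partial x_\lambda\partial x_\mu\partial x_\nu}\Big].$$

At each $x$, apply Lemma 3.2 with $r=3$ to $T$ minus the constant $\theta(f_x)$. The right side is then at most $Ck^{1/2}\tau^3n^{3/2}\delta\le C\delta$ in absolute value. Since $|m(x)-\theta(f_x)|\le\delta$, we conclude that

$$\delta\ge ck^{-\gamma-3\sigma}\ge cn^{-(3\gamma+9\sigma)/(6\sigma+2)}.$$

Here $(3\gamma+9\sigma)/(6\sigma+2)<1/2$, because $\gamma<\frac13-2\sigma$. $\square$

One might hope to restore the criterion by using U-statistics of higher order. For small $s$ this is impossible. The example below rests on the known gap between exhaustive search and low degree polynomials for rank one tensors (Richard and Montanari (2014); Kunisky, Wein and Bandeira (2022)). It also uses the counting argument for linear hypergraphs of Kohayakawa, Nagle, Rödl and Schacht (2010).

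**THEOREM 4.2.** *For every $s<d/12$ there are a smooth quartic functional $\theta$ and an $\varepsilon>0$ such that*

*(i) $\theta$ is efficiently estimable;*

*(ii) for large $n$, every U-estimate $T$ of order at most $n^\varepsilon$ satisfies $\sup_{f\in\mathcal F_2}\|T-\theta(f)\|_f\ge n^{-1/2+\varepsilon}$.*

**PROOF.** Choose $\gamma$ with $\max(0,\frac16-3\sigma)<\gamma<\frac14-3\sigma$. Use only the levels $j=3,6,9,\dots$, and write $k_j=M^3$ with $M$ an integer. Select one wavelet of level $j$ supported in each dyadic cube of side $2^{-j}$. Label these wavelets $e_{abc}$, $1\le a,b,c\le M$, and put $y^j_{abc}=k_j^{1/2}\langle g,e_{abc}\rangle$. Define

$$\pi(y)=M^{-6}\sum y_{abc}\,y_{ab'c'}\,y_{a'bc'}\,y_{a'b'c},\qquad\theta(1+g)=\sum_jk_j^{-\gamma}\pi(y^j),$$

$$\|y\|_\square=\max_{u,v,w\in\{-1,1\}^M}\Big|M^{-3}\sum y_{abc}u_av_bw_c\Big| .$$

When $a',b',c'$ are fixed, the last three factors in $\pi$ are functions of $a$, of $b$ and of $c$ separately. So the associated four-linear form satisfies

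$$|\pi(y_1,y_2,y_3,y_4)|\le\|y_1\|_\square\,\max|y_2|\,\max|y_3|\,\max|y_4|. \tag{4.1}$$

The same holds with any other argument singled out. Since $\max|y^j|\le C\|g\|_\infty$ and $\|y^j\|_\square\le\|g\|_2$, the functional $\theta$ is smooth.

(i) Let $\tilde y^j_{abc}=k_j^{1/2}n^{-1}\sum_ie_{abc}(X_i)$. Then $\|\tilde y^j-y^j\|_\square$ is the largest of $2^{3M}$ absolute centered sample means. The functions averaged are $k_j^{-1/2}\sum u_av_bw_ce_{abc}$, which are uniformly bounded by (1.2). Hoeffding's inequality gives

$$E_f\|\tilde y^j-y^j\|_\square^2\le CM/n .$$

Let $\hat y^j$ be nearest to $\tilde y^j$, in this norm, among arrays with entries bounded by $Lk_j^{-\sigma}$. By (4.1),

$$k_j^{-\gamma}\|\pi(\hat y^j)-\pi(y^j)\|_f\le Ck_j^{1/6-3\sigma-\gamma}n^{-1/2}.$$

Use $\pi(\hat y^j)$ for $j>J$ and $\pi(\tilde y^j)$ for $j\le J$. For fixed $J$ the latter part is a polynomial in finitely many bounded sample means. It therefore differs from its linearization by $O(n^{-1})$ in root mean square. The part of $a_f$ above level $J$ has norm at most $Ck_J^{-\gamma}$. Hence

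$$\limsup_n n^{1/2}S_n(L)\le C(k_J^{1/6-3\sigma-\gamma}+k_J^{-\gamma}),$$

and the right side tends to zero as $J\to\infty$.

(ii) Let $T$ have order $D\ge1$ and error at most $\delta$ on $\mathcal F_2$. Among the levels used, take the first for which $k=k_j$ satisfies $k^{2\sigma+1/2}\ge2nD^{3/2}$. With independent random signs $u_a,v_b,w_c$, put

$$g=\eta k^{-\sigma-1/2}\sum u_av_bw_ce_{abc}.$$

Then $\theta(1+g)=\eta^4k^{-\gamma-4\sigma}$, whereas $\theta(1)=0$. Since $k\ge n$, the function $g$ integrates to zero over every histogram cell. The histogram thus has the same law under $1+g$ as under the uniform density.

Write $E_g$ for the average over the signs. The mixture likelihood of the other observations is $\sum_AE_g\prod_{i\in A}g(X_i)$, the sum being over subsets $A$ of those observations. Under the uniform density the terms are mutually orthogonal, and those with $|A|>D$ are orthogonal to $T$. If $g'$ is an independent copy of $g$, the sum of the remaining terms has second moment at most

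$$\sum_{r\le D}n^rE|\langle g,g'\rangle|^r\le\sum_{r\le D}(nk^{-2\sigma-1/2}D^{3/2})^r\le2 .$$

Here we used that $\langle g,g'\rangle$ is $\eta^2k^{-2\sigma-1}$ times a product of three independent sums of $M$ signs, each with $r$th absolute moment at most $(rM)^{r/2}$.

It follows that the mean of $T$ under the mixture is at most $2^{1/2}\delta$ in absolute value. This mean is also within $\delta$ of $\eta^4k^{-\gamma-4\sigma}$. Therefore

$$\delta\ge c\,(nD^{3/2})^{-(2\gamma+8\sigma)/(4\sigma+1)}.$$

Since $\gamma<\frac14-3\sigma$, we have $(2\gamma+8\sigma)/(4\sigma+1)<1/2$. Assertion (ii) follows for small $\varepsilon$. $\square$

## 5. Some Remarks.

The functional (1.1) has an analogue for ranks defined by optimal transport. Efficiencies of tests based on such ranks are studied by Deb, Bhattacharya and Sen (2021). On $\mathbb T^d$, let $F(x)=x+\nabla u(x)$ be the optimal map from $f$ to the uniform law. Thus $u$ is periodic with mean zero, $I+\nabla^2u$ is positive definite, and $\det(I+\nabla^2u)=f$. Consider

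$$\theta(f)=\int\operatorname{tr}\{\Psi(x,F(x))\nabla F(x)\}f(x)\,dx. \tag{5.1}$$

For a score $J$ and a vector field $\phi$, take $\Psi(x,y)=\phi(x)\nabla J(y)^T$. Then (5.1) is the derivative of $EJ[F(X+t\phi(X))]$ at $t=0$, which is the unknown factor in the efficacy. For $d\ge2$ it has no closed form in $f$, but the preceding theorems apply.

**THEOREM 5.1.** *Assume one of the following:*

*(a) $\theta$ is (1.1) on $[0,1]$, with $\phi$ continuous and $\psi\in C^\infty[0,1]$; in this case put $\Psi(x,y)=\phi(x)\psi(y)$;*

*(b) $\theta$ is (5.1), with $\Psi$ a $C^\infty$ matrix function on $\mathbb T^d\times\mathbb T^d$.*

*Then $\theta$ is smooth, and it is efficiently estimable for $s>d/4$. Suppose also that $\xi^T\Psi(x_0,x_0)\xi\ne0$ for some $x_0$ and $\xi$. Then for $s=d/4$ it is root-$n$ estimable but not efficiently estimable, and for $s<d/4$ and $L\ge4$ we have $R_n(L)\asymp n^{-4s/(4s+d)}$.*

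**PROOF.** In case (a), (1.3) follows by direct differentiation, since $|\int_0^xg|\le\|g\|_2$.

In case (b), fix $0<\alpha<\min(s,1)$. For densities bounded in $C^\alpha(\mathbb T^d)$ and bounded away from zero, the potentials $u$ are bounded in $C^{2,\alpha}$ (Cordero-Erausquin (1999); see Manole et al. (2022), Theorem 5). So the cofactor matrix $A$ of $I+\nabla^2u$ is uniformly elliptic and bounded in $C^\alpha$ over $\mathcal F_L$.

The polynomial map $u\mapsto\det(I+\nabla^2u)-1$ takes values of mean zero, and its derivative is $\mathcal Lv=\operatorname{tr}(A\nabla^2v)$. By Schauder theory and the maximum principle, $\mathcal L$ is an isomorphism between the mean zero subspaces of $C^{2,\alpha}$ and $C^\alpha$. The inverse function theorem shows that $u$ is infinitely differentiable in $f$. Moreover, for $v$ of mean zero and uniformly over $\mathcal F_L$,

$$\|v\|_{W^{2,p}}\le C_p\|\mathcal Lv\|_p,\qquad1<p<\infty. \tag{5.2}$$

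This is the Calderón–Zygmund estimate (Gilbarg and Trudinger (2001), Theorem 9.11). Its lower order term is removed by compactness, since the coefficients form a compact family and only constants solve $\mathcal Lv=0$.

For $S\subset\{1,\dots,r\}$, let $u_S$ be the derivative of $u$ in the directions $g_i$, $i\in S$. Then $\mathcal Lu_{\{i\}}=g_i$. For $|S|\ge2$, $\mathcal Lu_S$ is a sum, with bounded coefficients, of products of entries of the $\nabla^2u_{S_l}$, where the $S_l$ partition $S$ into at least two blocks. Put $p_r=2$, $p_i=2r$ for $i<r$, and $1/p_S=\sum_{i\in S}1/p_i<1$. Induction, (5.2) and Hölder's inequality give

$$\|u_S\|_{W^{2,p_S}}\le C\prod_{i\in S}\|g_i\|_{p_i}.$$

Differentiating (5.1) and using Hölder's inequality once more yields (1.3). All the upper bounds now follow from Theorem 2.1 and Lemma 2.2.

For the lower bounds we examine the Hessian $B_1$ at the uniform density. In case (b), with $f=1+tg$, write $u=tu_1+t^2u_2+O(t^3)$. Then

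$$\Delta u_1=g,\qquad 2\Delta u_2=\operatorname{div}(\nabla^2u_1\nabla u_1-\Delta u_1\nabla u_1).$$

In the coefficient of $t^2$ in (5.1), the terms containing $u_2$ can be written as $\int\chi\Delta u_2$ with $\chi$ fixed and smooth. Integrating by parts, we obtain

$$\langle B_1g,g\rangle=\int\operatorname{tr}\{\Psi(x,x)\nabla^2u_1\}\Delta u_1\,dx+O(\|\nabla u_1\|_2\|g\|_2). \tag{5.3}$$

In case (a), (5.3) holds by direct expansion, with $u_1'(x)=\int_0^xg$.

Choose a smooth compactly supported $v$ with $\|\Delta v\|_2=1$ and $\int\operatorname{tr}\{\Psi(x_0,x_0)\nabla^2v\}\Delta v\ne0$. A bump function multiplied by a rapid oscillation in the direction $\xi$ will do. Take a number of order $h^{-d}$ of disjointly supported functions

$$g_l(x)=h^{-d/2}(\Delta v)((x-x_l)/h)$$

in a small fixed neighborhood of $x_0$. By (5.3), for small $h$ the numbers $\langle B_1g_l,g_l\rangle$ have one sign and are bounded away from zero. For random signs $\epsilon_l$ and small $c$, the function $g=ch^{s+d/2}\sum\epsilon_lg_l$ belongs to $U$. The $g_l$ are orthonormal, so for every $H$,

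$$ch^{2s}\le|E\langle B_1g,g\rangle|\le|B_1-H|_n+Ch^{2s+d/2}\|H\|_{HS}.$$

With $h=n^{-2/(4s+d)}$ this gives $\kappa_n(2)\ge cn^{-4s/(4s+d)}$. Theorem 3.1 completes the proof. $\square$

In case (a), the information bound is the variance of

$$2\phi(X)\psi[F(X)]f(X)+\int_X^1\phi(x)\psi'[F(x)]f^2(x)\,dx .$$

Theorem 3.1 of Ahmad and Lin (1976) states the limiting variance $\operatorname{Var}\{\phi(X)\psi[F(X)]f(X)\}$. For $\phi=\psi=1$ this is one quarter of the bound, so no regular estimate has it unless it is zero. When $s>d/4$ and $v_f>0$, the interval $\hat\theta\pm z_{\alpha/2}(v_{\hat f}/n)^{1/2}$ has limiting coverage $1-\alpha$ by Theorem 3.4.

The estimate $\hat\theta$ requires $s$ and $L$ to be known. Densities that vanish or have unbounded support are not covered, nor are unbounded weights such as that of the normal scores test. We do not know whether the criterion is sufficient at $s=d/6$ exactly, or whether U-estimates of bounded order always suffice when $d/12\le s\le d/6$.
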